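# How Many Dimensions Does a Monotonic Non-linearity Save? Exact Fitting of Randomly Ranked Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnable increasing function placed between the logits and the Softmax can turn a low-rank matrix into one of full rank. We ask how much embedding dimension this saves when $N$ distributions over $M$ words must be fitted exactly and their word rankings are independent and uniform, as under a symmetric Dirichlet prior. With high probability, the saving is small. For $N=M^\beta$ with $1<\beta<2$, it equals $(\gamma+o(1))\log M$, where $\gamma\in(0,1)$ solves $\gamma\log(e/\gamma)=2-\beta$. For $N\ge 10M^2\log M$, it is zero. The square case $M=N=n$ behaves differently: up to logarithmic factors, we construct a layer that saves $n^{3/5}$ dimensions and prove that none saves more than $n^{2/3}$. The exponent $3/5$ is optimal among layers whose logits, in each context, stay within $n^{o(1)}$ standard deviations of their mean.

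## 1. Introduction

A Linear-Softmax layer of dimension $d$ produces log-probability matrices of rank at most $d+1$. This is the Softmax bottleneck (Yang et al., 2018). Generalizing Kanai et al. (2018), Ganea et al. (2019) proposed the **Linear-Monotonic-Softmax (LMS)** layer, which learns an increasing function of the logits. They proved that increasing functions raise rank as well as arbitrary pointwise functions do, and they tested the layer on Dirichlet targets. However, producing some matrix of full rank is different from producing the desired one. Their results leave open how many dimensions the non-linearity can replace.

This is a question about *monotone rank*, the least rank compatible with the order inside each column. Lienkaemper (2024), who credits the notion to Egger et al., bounds it through sign rank and oriented matroids. In the nearly equivalent language of Euclidean preferences, Bogomolnaia and Laslier (2007) show that specially chosen rankings need almost full dimension. Thorburn et al. (2023) ask about random rankings and obtain bounds that are effective for $d\ll\min(M,N)$. Counting sign patterns (Warren, 1968) gives lower bounds near $n/2$ for related square problems (Chatziafratis and Indyk, 2023). Such counts lose a constant factor per parameter, which is too coarse to detect the savings studied here.

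Our contributions, all for exact fitting of randomly ranked targets, are the following:

- **A lower bound for every $M$ and $N$.** It holds for all increasing functions, even those chosen after seeing the targets. For $M=N=n$, it gives dimension $n-O(n^{2/3}\log^{1/3}n)$.
- **A sharp answer for many contexts.** For $N\ge M$ and each $k\le\log M$, we locate, up to logarithmic factors, the number of contexts at which saving $k$ dimensions becomes impossible.
- **A polynomial saving in the square case.** We construct layers that save $n^{3/5-o(1)}$ dimensions, and we prove this exponent optimal for logits without spikes.

We do not determine the square-case exponent for unrestricted logits. Our bounds place it between $3/5$ and $2/3$.

## 2. Language Modeling with Random Targets

An LMS layer has word vectors $w_i\in\mathbb R^d$, context vectors $h_j\in\mathbb R^d$ and one strictly increasing function $f$. It outputs
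$$Q(i\mid j)=\frac{\exp f(\langle w_i,h_j\rangle)}{\sum_{s=1}^M\exp f(\langle w_s,h_j\rangle)}.$$

We are given positive target distributions $P_1,\dots,P_N$ on $M\ge2$ words, each without ties. The *ranking* $\pi_j$ lists the words by decreasing $P_j$. **Throughout, the rankings are independent uniform permutations.** This covers independent $\mathrm{Dir}(\alpha)$ targets for every $\alpha>0$.

*Notations:* $H_M=\sum_{i\le M}1/i$, and logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants. "W.h.p." means with probability tending to one as $M\to\infty$.

## 3. Dimension Saving – Problem and Insights

**Main question.** Let $d^*$ be the least dimension of an LMS layer with $Q(\cdot\mid j)=P_j$ for all $j$. For Dirichlet targets, the centered log-probability vectors have a density on $\mathbf 1^\perp$. Linear-Softmax therefore needs dimension $\min(M-1,N)$ almost surely. We study the **saving**
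$$\kappa=\min(M-1,N)-d^*\ \ge 0.$$

**Connection with monotone rank.** A matrix $X\in\mathbb R^{M\times N}$ *fits* if $X_{\pi_j(1),j}>\dots>X_{\pi_j(M),j}$ for all $j$. Sharing one function across contexts turns out to cost nothing.

**Lemma 1.** *The dimension $d^*$ is the least rank of a fitting matrix. Every fitting $X$ of rank $d$ yields an exact LMS layer of dimension $d$, in which $f$ is a piecewise linear bijection and the logits equal $X$ up to a positive affine map in each column.*

The proof is in Appendix A.

**Connection with Euclidean preferences.** Let $d_E$ be the least dimension in which the rankings are induced by distances to ideal points. Moving ideal points far along $h_j$ gives $d_E\le d^*$. The lift $w\mapsto(w,|w|^2)$ gives $d^*\le d_E+1$. Our bounds on $d^*$ thus apply, within one dimension, to the random profiles of Thorburn et al. (2023).

## 4. What Monotonic Pointwise Functions Can Save

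**How large can the saving be?** Our first bound places no restriction on the function or the embeddings.

**Theorem 2.** *Let $n=\min(M,N)$ and $n'=\max(M,N)$. With probability at least $1-M^{-N}$,*
$$(n-d^*)(n'-d^*)^2<100\,n'NH_M.$$
*On this event, $\kappa<5n^{2/3}H_n^{1/3}$ if $M=N$; $\kappa<400H_M$ if $N\ge2M$; and $\kappa=0$ if $M\ge400NH_M$.*

The proof, in Appendix B, assigns each realizable tuple of rankings to a critical point of a distance function. A large rank deficiency forces that point to have many distinct values per column. Such points account for very few rankings.

**Many contexts.** Language models have $N\gg M$. Let ${M\brack i}$ count the permutations of $M$ items with $i$ cycles, and put
$$q_k=\frac2{M!}\left({M\brack k}+{M\brack k-2}+\cdots\right).$$
This is the fraction of rankings missed by *fixed* generic word vectors of dimension $M-1-k$ (Cover, 1967). We show that learning the word vectors can repair roughly $M$ missed rankings, and no more.

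**Theorem 3.** *Let $N\ge M$ and $1\le k\le\log M$.*

*i) If $Nq_k\ge20k^2M\log M$, then $\kappa<k$ w.h.p.*

*ii) If $Nq_k\le M/\log^{13}M$, then $\kappa\ge k$ w.h.p.*

**Corollary 3.1.** *If $N=M^{\beta+o(1)}$ with fixed $1<\beta<2$, then w.h.p.*
$$d^*=M-(\gamma+o(1))\log M,\qquad \gamma\log(e/\gamma)=2-\beta,\quad 0<\gamma<1.$$
*Also, w.h.p., $\kappa=\Theta_\epsilon(\log M)$ if $2M\le N\le M^{2-\epsilon}$ for fixed $\epsilon>0$, and $\kappa=0$ if $N\ge10M^2\log M$.*

Both are proved in Appendix C.

**As many contexts as words.** Here the saving becomes polynomial. Call a matrix *$\Lambda$-flat* if each entry is within $\Lambda$ empirical standard deviations of the mean of its column. The affine maps in Lemma 1 preserve this property.

**Theorem 4.** *For $M=N=n$, w.h.p. some 2-flat fitting matrix has rank at most $n-c\,n^{3/5}/\log^3n$.*

**Theorem 5.** *For $M=N=n$ and any $\Lambda=\Lambda(n)\ge1$, w.h.p. every $\Lambda$-flat fitting matrix has rank at least $n-\Lambda^2n^{3/5}\log^2n$.*

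Thus the optimal saving with $\Lambda$-flat logits is $n^{3/5+o(1)}$ whenever $2\le\Lambda\le n^{o(1)}$.

Informally, the exponent comes from two requirements. Cutting each column into $m$ bins provides $nm$ parameters, and removing $k$ dimensions takes $k^2$ of them. The necessary entrywise movement is about $\sqrt{k/n}$, while the rankings allow about $1/m$. These requirements meet at $k=n^{3/5}$. The proofs are in Appendices D–F.

## 5. Conclusion

On randomly ranked targets, an exact LMS layer typically needs almost the dimension of Linear-Softmax. We determined the difference asymptotically for $N=M^\beta$ with $1<\beta<2$, and found its exponent for flat logits when $M=N$. The results concern exact representation and do not rule out gains in cross-entropy at small dimension. It remains open whether logits with spikes can beat the exponent $3/5$.

## A. Proof of Lemma 1

The logit matrix of an exact layer fits and has rank at most its dimension.

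Conversely, factor a fitting matrix of rank $d$ as $X_{ij}=\langle w_i,h_j\rangle$ in $\mathbb R^d$. Every $h_j$ is nonzero, so some vector $z$ has $\langle z,h_j\rangle\ne0$ for all $j$. Add a large common multiple of $z$ to all $w_i$. Each column now has a constant nonzero sign. Rescale the $h_j$ by rapidly growing positive factors, so that the columns occupy disjoint intervals.

Set $f(\langle w_i,h_j\rangle)=\log P_j(i)+b_j$. These values increase within each interval. They also increase across intervals if the constants $b_j$ grow fast enough from left to right. Interpolate linearly and extend with slope one. The Softmax cancels each $b_j$. ∎

## B. Proof of Theorem 2

Put $\mu=NH_M$. Let $d$ be the largest integer in $[0,n-1]$ with
$$(n-d)(n'-d)^2\ge100n'\mu.\tag{1}$$
If there is none, there is nothing to prove. We bound $\Pr(d^*\le d)$.

A *tie pattern* partitions the entries of each column into blocks. We identify it with the subspace $F$ of matrices that are constant on every block. Then $\dim F$ is the number of blocks, and $F^\perp$ consists of the matrices with zero block sums. Let $Z_r$ be the manifold of rank-$r$ matrices. Its codimension is $(n-r)(n'-r)$.

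**Step 1: generic choices.** By Sard's theorem, choose $A$ to be a regular value of every map $F\times Z_r\to\mathbb R^{M\times N}$, $(X,T)\mapsto X-T$. Each intersection $\mathcal M_{F,r}=F\cap(A+Z_r)$ is then transversal. In particular, it is empty unless
$$\dim F\ge(n-r)(n'-r).\tag{2}$$

For almost every $B$, the function $\frac12|X-B|^2$ has only nondegenerate critical points on all these manifolds (Milnor, 1963, §6). There are at most countably many. At each one, transversality gives a unique decomposition
$$X-B=G+Y,\qquad G\in F^\perp,\quad Y\text{ normal to }A+Z_r\text{ at }X.$$
Adding $b\in F^\perp$ to $B$ leaves the critical points on $\mathcal M_{F,r}$ unchanged and replaces $G$ by $G-b$. By Fubini's theorem, we may therefore fix $B$ so that, at every critical point, $G$ has nonzero sum on every nonempty proper subset of a block.

**Step 2: assigning rankings to critical points.** Let $\mathcal C$ be the open cone of matrices fitting a given tuple of rankings. Suppose it contains $X_0$ of rank at most $d$. Then $A+tX_0\in\mathcal C$ for large $t$. Hence $|X-B|$ attains a minimum on the nonempty closed set
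$$\{X\in\overline{\mathcal C}:\operatorname{rank}(X-A)\le d\}.$$
Take a minimizer $X$, let $F$ record its ties within columns, and let $r=\operatorname{rank}(X-A)$. A neighborhood of $X$ in $F$ lies in $\overline{\mathcal C}$, so $X$ is critical on $\mathcal M_{F,r}$.

Let $\Delta$ indicate a nonempty proper initial segment of a block, in the order given by the ranking. By transversality and the implicit function theorem, there is a curve $X(t)\in A+Z_r$ with $X(0)=X$ and $X(t)-t\Delta\in F$. It lies in $\overline{\mathcal C}$ for small $t\ge0$. Thus
$$0\le\langle X-B,X'(0)\rangle=\langle G,\Delta\rangle,$$
and Step 1 makes the inequality strict.

So the entries of $G$ in each block sum to zero, while all proper partial sums in ranking order are positive. At most one cyclic rotation of an ordering has this property; this is the classical cycle lemma (Spitzer, 1956). Indeed, two such rotations would split the block into two parts with positive sums.

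The order between blocks is determined by $X$. Each triple $(F,r,X)$ therefore accounts for at most
$$w(F)=\prod_{\text{blocks }I}(|I|-1)!$$
tuples of rankings. This weight counts the tuples of permutations whose cycles are the blocks. Hence, for $z>0$,
$$\sum_F\frac{w(F)}{(M!)^N}z^{\dim F}=\prod_{i=1}^M\Big(1+\frac{z-1}i\Big)^N\le e^{z\mu}.$$
Taking $z=s/\mu$ gives
$$\sum_{\dim F=s}\frac{w(F)}{(M!)^N}\le\Big(\frac{e\mu}s\Big)^s.\tag{3}$$

**Step 3: counting critical points.** Fix $F$ of dimension $s$ and $r\le d$, and put $k=n-r$. This step treats $F$ as an arbitrary subspace, so we may transpose and assume that the matrices are $n\times n'$. After a generic orthogonal change of row basis, the first $r$ rows $T_1$ of $X-A$ are independent at every critical point. Let $T_2$ be the remaining rows.

As in Kipnis and Shamir (1999), express the rank condition as $KT_1+T_2=0$ with $K\in\mathbb R^{k\times r}$. With multipliers $R\in\mathbb R^{k\times n'}$, the Lagrange equations for $X\in F$ are
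$$KT_1+T_2=0,\qquad RT_1^\top=0,\qquad \operatorname{proj}_F\big(X-B-(K,I_k)^\top R\big)=0.$$

The derivative of the constraint is surjective. Indeed, a nonzero element $R$ of its cokernel would give a nonzero normal vector $(K,I_k)^\top R$ to $Z_r$ lying in $F^\perp$, contrary to transversality. Each nondegenerate critical point thus gives a nonsingular, hence isolated, complex solution of the system.

Group the unknowns into the $s$ coordinates of $X$ and the $u=k(n'+r)$ coordinates of $(K,R)$. There are $u$ equations of bidegree at most $(1,1)$ and $s$ of bidegree at most $(1,2)$. By the bihomogeneous Bézout bound (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $x^sy^u$ in $(x+y)^u(x+2y)^s$. Using (2) and $u\le2kn'$, this is at most
$$2^s\binom{u+s}s\le\Big(\frac{6en'}{n'-r}\Big)^s.\tag{4}$$

**Step 4: summation.** Combining (2)–(4),
$$\Pr(d^*\le d)\le\sum_{r=0}^d\ \sum_{s\ge(n-r)(n'-r)}\Big(\frac{6e^2n'\mu}{(n'-r)s}\Big)^s.$$
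By (1), every base is below $1/2$ and every exponent is at least $100\mu$. The sum is at most $2n\,2^{-100\mu}\le e^{-\mu}\le M^{-N}$.

The three special cases follow by substitution, using $n'-d^*\ge n'/2$ when $n'\ge2n$. ∎

## C. Proof of Theorem 3 and Corollary 3.1

From now on, $L=\log M$. We generate the rankings by sorting independent uniform *scores* $\omega_{ij}\in[0,1]$ in decreasing order. Cutting $[0,1]$ into $m$ equal intervals divides the words of context $j$ into *bins* $I_{j1},\dots,I_{jm}$, listed from the top.

Let $V\in\mathbb R^{M\times k}$ have rows $v_i$ summing to zero. For a ranking $\pi$, put $S_t=\sum_{i\le t}v_{\pi(i)}$ for $1\le t<M$. Say that $V$ *admits* $\pi$ if some vector $x$ strictly ranked by $\pi$ satisfies $V^\top x=0$. By summation by parts, this means that $\sum_t\theta_tS_t=0$ for some $\theta_t>0$.

Call $V$ *generic* if any $k$ of the $S_t$ are independent, for every $\pi$. For generic $V$, admitting $\pi$ is equivalent to $0\in\operatorname{conv}\{S_t\}$, and also to $0$ being interior to this hull.

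Centering the columns in Lemma 1 shows that $\kappa\ge k$ if and only if some $V$ of rank $k$ admits every $\pi_j$. The rankings are strict, so such a $V$ can be perturbed to be generic.

We use three published facts.

- If $M>k$ exchangeable vectors in $\mathbb R^k$ sum to zero, and any $k$ of their proper partial sums are almost surely independent, then the convex hull of those sums misses the origin with probability $q_k$ (Kabluchko et al., 2017).
- Any $p$ real polynomials of degree at most $D$ in $v\le p$ variables have at most $(4eDp/v)^v$ strict sign patterns (Warren, 1968).
- Consider $T$ independent samples and a set class with growth function $\Phi$. If $qT\ge8$, the probability that some set of measure at least $q$ contains no sample is at most $2\Phi(2T)2^{-qT/2}$ (Blumer et al., 1989). The probability that some empirical frequency errs by more than $\epsilon$ is at most $4\Phi(2T)e^{-T\epsilon^2/8}$ (Vapnik and Chervonenkis, 1971).

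Note that $q_1=2/M$ and $q_2=2H_{M-1}/M$, so $q_k\ge2/M$.

**Part i).** Deleting contexts cannot increase $d^*$, so assume $N=\lceil20k^2ML/q_k\rceil\le M^3$.

Each generic $V$ rejects a set of rankings of measure $q_k$. By Carathéodory's theorem and Cramer's rule, rejection is determined by the signs of the $k\times k$ minors of $(S_t)_t$. For $2N$ rankings, these are at most $2NM^k$ polynomials of degree $k$ in $(M-1)k$ variables. For large $M$, therefore,
$$\Phi(2N)\le(2NM^k)^{Mk}\le e^{5k^2ML}.$$
The probability that some generic $V$ admits all rankings is at most $2e^{5k^2ML}2^{-10k^2ML}=o(1)$.

**Part ii).** The hypotheses give $N\le M^2$ and $q_k\le L^{-13}$. Start with a matrix $V$ whose columns are independent standard Gaussians on $\mathbf1^\perp$, independent of the scores. Put $\psi_t=\sqrt{\min(t,M-t)}$. Call a ranking *safe* if, for every unit vector $u$, some $t$ has $\langle u,S_t\rangle>L^{-2}\psi_t$.

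*Step 1: a ranking is unsafe with probability at most $8q_k$.* By symmetry, take the identity ranking. Let $\varphi\in\mathbf1^\perp$ have partial sums $\psi_t$, so that $|\varphi|^2\le2H_M$. Write $V=V'+\varphi g^\top/|\varphi|$, where $g\in\mathbb R^k$ is standard Gaussian and independent of $V'$.

Let $S_t'$ be the partial sums of $V'$, and put
$$\Omega=\operatorname{int}\operatorname{conv}\{-|\varphi|S_t'/\psi_t\},\qquad \eta=|\varphi|L^{-2}=O(L^{-3/2}).$$
Then $\Pr(g\notin\Omega)=q_k$. The ranking is safe exactly when $\Omega$ contains the closed ball of radius $\eta$ about $g$. Condition on $V'$ and consider two cases.

If $\Omega$ does not contain the closed unit ball, it misses a halfspace at distance at most one from the origin. So $\Pr(g\notin\Omega\mid V')\ge1/7$.

Otherwise, by convexity, $g/(1-\eta)\in\Omega$ implies safety. The density of $g/(1-\eta)$ at $y$ is at most $e^{\eta|y|^2}$ times that of $g$. Hence
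$$\Pr(\text{unsafe}\mid V')\le e^{20\eta L}\Pr(g\notin\Omega\mid V')+\Pr(|g|^2>19L).$$
The last term is at most $2^{k/2}e^{-19L/4}\le M^{-4}$.

Averaging over both cases gives $\Pr(\text{unsafe})\le7q_k+M^{-4}\le8q_k$. By Markov's inequality, w.h.p. the set $J$ of unsafe contexts has size at most $B=M/L^{12}$, and $\Pr(\text{safe}\mid V)\ge1/2$.

*Step 2: prescribing bin sums.* Use $m=2k+1$ bins. We claim that w.h.p. the following holds for every set $J$ of at most $B$ contexts. Given any reals $(y_{ja})_{j\in J,\,a\le m}$ with $\sum_ay_{ja}=0$, some $x\in\mathbb R^M$ satisfies
$$\sum_{i\in I_{ja}}x_i=y_{ja},\qquad \max_i|x_i|\le Cm^{3/2}|y|/M.\tag{5}$$

For coefficients $b=(b_{ja})$, put $Z_i=\sum_{j,a}b_{ja}\mathbf1[i\in I_{ja}]$. Let $\bar b$ be $b$ centered separately for each $j$. The $Z_i$ are independent and identically distributed. Independence across contexts gives
$$\mathbb EZ_i^2\ge|\bar b|^2/m,\qquad \mathbb EZ_i^4\le Cm(\mathbb EZ_i^2)^2.$$
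By the Paley–Zygmund inequality, $|Z_i|\ge|\bar b|/(2\sqrt m)$ with probability at least $c/m$.

For fixed $J$, these events are unions of two halfspaces in at most $Bm$ coordinates. Over all $J$ and $b$, their growth function therefore satisfies $\log\Phi(2M)=O(BmL)=o(M/m^2)$. Uniform convergence gives, w.h.p. and for all $J$ and $b$,
$$\sum_i|Z_i|\ge cM|\bar b|/m^{3/2}.$$
Since $\langle b,y\rangle\le|\bar b||y|$, duality between $\ell_1$ and $\ell_\infty$ proves (5).

*Step 3: repairing the unsafe contexts.* We seek $\Delta\in\mathbb R^{M\times k}$, with rows summing to zero, such that for each $j\in J$ the partial sums of $V+\Delta$ at the $2k$ bin boundaries are $\pm e_1,\dots,\pm e_k$.

W.h.p. every coordinate of every bin sum of $V$ is $O(\sqrt{ML})$. Applying (5) to each of the $k$ coordinates gives a solution with entries at most
$$Cm^2\sqrt{BL/M}\le C'L^{-7/2}.$$
Choose the solution of least Frobenius norm subject to this bound, and put $\Delta=0$ if there is none. Then $\Delta$ depends only on $V$, $J$ and the scores of the contexts in $J$.

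Given these data, each other ranking is uniform conditioned on being safe. This conditioning at most doubles probabilities. Hoeffding's inequality for sampling without replacement, applied to the shorter of the prefix and the suffix, now shows that w.h.p.
$$\Big|\sum_{i\le t}\Delta_{\pi_j(i)}\Big|\le C\sqrt{kL}\,L^{-7/2}\psi_t<L^{-2}\psi_t$$
for all $j\notin J$ and all $t$.

The partial sums of $V+\Delta$ therefore positively span $\mathbb R^k$ in every context. So $V+\Delta$ has rank $k$ and admits every ranking. ∎

**Proof of Corollary 3.1.** Uniformly for $1\le i\le L$, one has ${M\brack i}/M!\asymp L^{i-1}/(M(i-1)!)$ (Hwang, 1995). For $k=\lfloor aL\rfloor$ with fixed $0<a<1$, this gives
$$Nq_k=M^{\beta-1+a\log(e/a)+o(1)}.$$
The function $a\log(e/a)$ increases from $0$ to $1$ on $(0,1)$. Applying Theorem 3 with $a$ on either side of $\gamma$ proves the first claim.

The second follows from the first, monotonicity in $N$, and Theorem 2. The third is Theorem 3 i) with $k=1$. ∎

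## D. Tools for Theorems 4 and 5

Now $M=N=n$ and $L=\log n$.

Fix $\tau>0$ and a matrix with singular value decomposition $X=\sum_i\sigma_iv_iu_i^\top$. Suppose that exactly $k$ singular values are at most $\tau$. Collect their left and right singular vectors in $V,U\in\mathbb R^{n\times k}$. Define
$$G=\sum_i\frac{v_iv_i^\top}{\sqrt{\max(\sigma_i,\tau)}},\qquad G'=\sum_i\frac{u_iu_i^\top}{\sqrt{\max(\sigma_i,\tau)}},\qquad \|E\|_X=\|GEG'\|.$$
Note that $\|G\|^2,\|G'\|^2\le1/\tau$.

For another matrix $X'$, write $GX'G'$ in the singular bases as a $2\times2$ block matrix $(A_{ab})$, with the $k$ small directions last. Call $X'$ *tame* if $A_{11}-I$, $A_{12}$ and $A_{21}$ have norm at most $1/2$. In that case, put $S(X')=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The matrix $X$ is tame, and $\|S(X)\|\le1$.

**Lemma 6.** *For tame $X'$, subtracting $\tau VS(X')U^\top$ changes only $A_{22}$, makes $S$ zero, and gives a matrix of rank $n-k$. For tame $X'$ and $X''$,*
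$$\|S(X')-S(X'')\|\le4\|X'-X''\|_X.$$

*Proof.* We have $GV=\tau^{-1/2}V$ and $G'U=\tau^{-1/2}U$, so the first claim is the rank formula for Schur complements. The tame set is convex, and on it $\|A_{11}^{-1}A_{12}\|\le1$ and $\|A_{21}A_{11}^{-1}\|\le1$. Each of the four terms in the derivative of $S$ in direction $E$ is thus bounded by $\|E\|_X$. ∎

We also use the matrix Bernstein inequality (Tropp, 2012). Suppose that $Z_i$ are independent random $n\times n$ matrices and that
$$\|Z_i\|^2,\quad\Big\|\sum_i\mathbb EZ_iZ_i^\top\Big\|,\quad\Big\|\sum_i\mathbb EZ_i^\top Z_i\Big\|$$
are all at most $\nu$. Then, with probability at least $1-n^{-10}$,
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le CL\sqrt\nu.\tag{6}$$

## E. Proof of Theorem 4

Use $m=\lceil n^{1/5}\rceil$ bins and put $\tau=n^{1/10}L^{-3}$. Let $D_{ij}$ be $\lfloor m\omega_{ij}\rfloor$, standardized to mean zero and variance one. These entries are independent and bounded by $\sqrt3$. Their distinct values are at least $3/m$ apart.

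The binary digits of the fractional part of $m\omega_{ij}$ give independent signs $\xi^0_{ij},\xi^1_{ij},\dots$, independent of $D$. Within a bin, the ranking is the lexicographic order of these signs. Apply Appendix D with $X=D$.

**Step 1: spectral estimates.** Let $\tilde D$ be $D$, $D^\top$, or $D$ with one column deleted. Put
$$K(t)=t^2(\tilde D\tilde D^\top+t^2I)^{-1}.$$
For fixed $t\in[L,\sqrt n]$, we claim that with probability at least $1-n^{-9}$,
$$K(t)_{ii}\asymp t/\sqrt n\quad\text{for all }i.\tag{7}$$

Let $x$ be row $i$ of $\tilde D$, let $D_-$ contain the other rows, and put $R=t^2(D_-^\top D_-+t^2I)^{-1}$. The Schur complement formula gives $K(t)_{ii}=t^2/(t^2+x^\top Rx)$. Write $\zeta=\operatorname{tr}K(t)$. By interlacing, $\operatorname{tr}R=\zeta+O(1)$.

The matrix $R$ is independent of $x$ and satisfies $0\preceq R\preceq I$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives, with probability at least $1-n^{-10}$,
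$$|x^\top Rx-\operatorname{tr}R|\le C\big(\sqrt{L\operatorname{tr}R}+L\big).$$
Thus $K(t)_{ii}\asymp t^2/(t^2+\zeta)$ for all $i$. Summing gives $\zeta(t^2+\zeta)\asymp nt^2$, so $\zeta\asymp t\sqrt n$. This proves (7). For $t>\sqrt n$, the upper bound in (7) is trivial.

Three consequences hold w.h.p.

(a) *There are many small singular values.* Take $\tilde D=D$. For $\lambda>1$,
$$\operatorname{tr}K(\tau/\lambda)\le k+2\lambda^{-2}\operatorname{tr}K(\tau).$$
A large constant $\lambda$ gives $k\ge c\tau\sqrt n=cn^{3/5}/L^3$.

(b) *The weights are evenly spread.* Summing over $t=2^i\tau\le4n$ with $i\ge0$, we have $G^2\preceq4\sum_tK(t)/t$. So the diagonal entries of $G^2$, and likewise of $G'^2$, are at most $CL/\sqrt n$. Taking $\tilde D=D^\top$, we also have $UU^\top\preceq2K(\tau)$. Hence $|U^\top e_j|^2\le C\tau/\sqrt n$.

(c) *For every bin $I$, the row submatrix $V_I$ satisfies $\|V_I\|^2\le C/m$.* Let $K_j$ be $K(\tau)$ for $D$ with column $j$ deleted. Then $VV^\top\preceq2K_j$. A bin $I$ of context $j$ is independent of $K_j$ and contains each word independently with probability $1/m$. The matrix
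$$\sum_{i\in I}K_j^{1/2}e_ie_i^\top K_j^{1/2}$$
has the same norm as the principal submatrix $(K_j)_{I,I}$. Its mean has norm at most $1/m$, and by (7) each summand has norm at most $n^{-2/5}$. Apply (6) with $\nu=n^{-2/5}/m$ and take a union bound over the bins.

Fix a matrix $D$ with these properties.

**Step 2: one correction per digit.** Start from $X_0=D$. We construct tame matrices $X_t$, depending only on the first $t$ digits, with $\|S(X_t)\|\le8^{-t}$.

The ideal correction is $Y_t=-\tau VS(X_t)U^\top$. Let $y_{ja}$ and $\xi_{ja}$ be column $j$ of $Y_t$ and of $\xi^t$, set to zero outside $I_{ja}$. By (b) and (c),
$$|y_{ja}|\le8^{-t}\rho,\qquad\rho=C\tau^{3/2}n^{-1/4}m^{-1/2}.\tag{8}$$
Put $\epsilon_t=8^{-t}L\rho$, and let $[\,\cdot\,]_t$ denote clipping to $[-\epsilon_t,\epsilon_t]$. Define
$$X_{t+1}=X_t+\sum_{j,a}\theta_{ja}\,\xi_{ja}e_j^\top,\qquad \theta_{ja}=2\epsilon_t+[\langle y_{ja},\xi_{ja}\rangle]_t\in[\epsilon_t,3\epsilon_t].$$

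Condition on the earlier digits. Without clipping, the mean increment would be exactly $Y_t$. Each clipping occurs with probability at most $2e^{-L^2/2}$, so the bias has $\|\cdot\|_D$-norm at most $8^{-t}n^{O(1)}e^{-L^2/2}$.

The matrices $Z_{ja}=\theta_{ja}G\xi_{ja}(G'e_j)^\top$ are conditionally independent. Since $\sum_a\mathbb E\xi_{ja}\xi_{ja}^\top=I$,
$$\sum\mathbb EZ_{ja}Z_{ja}^\top\preceq9\epsilon_t^2\operatorname{tr}(G'^2)G^2,\qquad \sum\mathbb EZ_{ja}^\top Z_{ja}\preceq9\epsilon_t^2\operatorname{tr}(G^2)G'^2.$$
Also, $\|Z_{ja}\|^2\le9\epsilon_t^2(n/\tau)(CL/\sqrt n)$. So (6) applies with
$$\nu=C\epsilon_t^2L\sqrt n/\tau=O(64^{-t}L^3\tau^2/m)=O(64^{-t}L^{-3}).$$
For large $n$, with probability at least $1-n^{-10}$, we obtain $X_{t+1}=X_t+Y_t+E_t$ with $\|E_t\|_D\le8^{-t}/32$.

The corrections $Y_t$ affect only $A_{22}$, and the errors sum to less than $1/2$. Hence $X_{t+1}$ is tame. Lemma 6 gives $\|S(X_{t+1})\|\le8^{-t-1}$.

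**Step 3: exact rank and correct order.** Run $T=\lceil4\log_2n\rceil$ rounds. W.h.p. all rounds succeed, and no two words in a context share all $T$ digits.

If two words in one bin first differ at digit $t$, their entries in $X_T$ are correctly ordered, with gap at least
$$2\epsilon_t-6\sum_{s>t}\epsilon_s\ge\epsilon_t\ge\epsilon_{T-1}.$$
By (8), the entries of $Y_T$ are at most $\epsilon_{T-1}/8$ in absolute value. Adding $Y_T$ therefore preserves these orders.

In total, every entry moves by $O(\epsilon_0)=O(n^{-1/5}L^{-7/2})=o(1/m)$. The order between bins is thus preserved too. So $X_T+Y_T$ fits, and it has rank $n-k$ by Lemma 6.

Finally, w.h.p. every column of $D$ has empirical mean $o(1)$ and variance $1+o(1)$. Since $|D_{ij}|\le\sqrt3$, the constructed matrix is 2-flat. ∎

## F. Proof of Theorem 5

Put $k_0=\Lambda^2n^{3/5}L^2$. We may assume $\Lambda\le n^{1/5}$, since otherwise the claim is vacuous. We round any counterexample into a small deterministic family, keeping many singular values small. We then exclude that family by a union bound.

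**Step 1: regularity of the scores.** Let $\Pi$ project onto $\mathbf1^\perp$. Put
$$\Gamma_j=\sum_I\Pi\mathbf1_I\mathbf1_I^\top\Pi,$$
where $I$ runs over the sets of words occupying dyadic intervals of ranks in $\pi_j$. These matrices are independent, with $\|\Gamma_j\|\le4n$ and $\|\mathbb E\Gamma_j\|\le CL$. By (6) with $\nu=Cn^2L$, w.h.p.
$$\Big\|\sum_j\Gamma_j\Big\|\le nL^2.\tag{9}$$
Every interval of ranks is a disjoint union of $O(L)$ dyadic ones. For any disjoint intervals $I_a$ in $\pi_j$, Cauchy–Schwarz therefore gives
$$\sum_a\Pi\mathbf1_{I_a}\mathbf1_{I_a}^\top\Pi\preceq CL\,\Gamma_j.\tag{10}$$

W.h.p., the scores in every column are also at least $n^{-4}$ apart, and their empirical distribution function is uniformly within $C\sqrt{L/n}$ of the true one. Assume these events.

**Step 2: rounding.** Suppose that a $\Lambda$-flat fitting matrix $X$ has rank below $n-k_0$. Normalize its columns to mean zero and variance one. This does not increase its rank.

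List its singular values in increasing order. Let $k\ge k_0$ be the largest index with $\sigma_k\le k/(100\sqrt n)$, and put $\tau=k/(100\sqrt n)$. Exactly $k$ singular values are at most $\tau$. In the notation of Appendix D, maximality of $k$ gives
$$\operatorname{tr}G^2=\operatorname{tr}G'^2\le CL\sqrt n.$$

For a large constant $C_1$, set
$$b_j=|G'e_j|^2+\frac{\operatorname{tr}(G\Gamma_jG)}{nL^2},\qquad m_j=2+\Big\lfloor C_1\sqrt{b_jnL^5/\tau}\Big\rfloor.$$
By (9), $\sum_jb_j\le CL\sqrt n$. Cauchy–Schwarz then gives
$$\sum_jm_j\le CL^3n^{3/2}k^{-1/2}.\tag{11}$$

Round column $j$ to the grid $m_j^{-1}\mathbb Z$ as follows. In each grid cell, draw an independent uniform threshold. Round the entries above it up and the others down. The resulting matrix $X'$ has mean $X$ and weakly preserves every ranking.

Each cell contributes an error $(\mathbf1_I-\mathbb E\mathbf1_I)/m_j$, where $I$ is an interval of ranks. Different cells of a column give disjoint intervals. Apply (6) to the matrices $m_j^{-1}G\Pi\mathbf1_I(G'e_j)^\top$. By (10), their two second-moment sums are bounded by
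$$CL\sum_j\frac{|G'e_j|^2}{m_j^2}G\Gamma_jG\qquad\text{and}\qquad CL\sum_j\frac{\operatorname{tr}(G\Gamma_jG)}{m_j^2}G'e_je_j^\top G'.$$
Each has squared norm at most $CL\operatorname{tr}(G\Gamma_jG)/(m_j^2\tau)$. Using (9), we may take
$$\nu=\frac{CnL^3}\tau\max_j\frac{b_j}{m_j^2}\le\frac C{C_1^2L^2}.$$
Hence some rounding satisfies $\|\Pi X'-X\|_X\le1/2$.

By Lemma 6, $\|S(\Pi X')\|\le3$, so $\Pi X'$ is within $3\tau$ in operator norm of a matrix of rank $n-k$. Since $X'-\Pi X'$ has rank at most one,
$$\|X'U_0\|\le3\tau\quad\text{for some }U_0\in\mathbb R^{n\times(k-1)}\text{ with orthonormal columns.}\tag{12}$$

**Step 3: a small family.** We can write $X'_{ij}=g_j(\omega_{ij})$, where $g_j$ is a nondecreasing step function with values in $m_j^{-1}\mathbb Z\cap[-2\Lambda,2\Lambda]$. By the separation of the scores, its jumps can be placed on $n^{-5}\mathbb Z$.

Each column of $X'$ has empirical variance at least $1/4$. The true variance of $g_j(\omega)$ differs from this by $O(\Lambda^2\sqrt{L/n})=o(1)$, so it is at least $1/8$.

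For each $k$, let $\mathcal G_k$ be the deterministic family of all tuples $(g_j)$ that satisfy (11), have values and jumps as above, and have true variances at least $1/8$. Each $g_j$ is specified by $m_j$ and $O(\Lambda m_j)$ grid positions. Thus
$$\log|\mathcal G_k|\le C\Lambda L^4n^{3/2}k^{-1/2}.$$

**Step 4: excluding each member.** Fix a tuple in $\mathcal G_k$ and let the scores be random, without conditioning on Step 1. The entries $X'_{ij}=g_j(\omega_{ij})$ are then independent. We bound the probability of (12) through restricted invertibility, following the idea of Nguyen (2018).

An $n\times p$ matrix with orthonormal columns has $\lfloor p/4\rfloor$ rows that form a matrix with least singular value at least $\frac12\sqrt{p/n}$ (Spielman and Srivastava, 2012). Apply this to $U_0$ to obtain an index set $J$ of size $\ell=\lfloor(k-1)/4\rfloor$.

Let $Q_J$ project onto an $\ell$-dimensional subspace orthogonal to the columns of $X'$ outside $J$, chosen as a function of those columns. Then $Q_JX'U_0$ involves only the columns in $J$, and (12) implies
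$$|Q_JX'e_j|\le6\tau\sqrt{n/(k-1)}\le0.07\sqrt k\qquad(j\in J).\tag{13}$$

Now fix $J$ and condition on the other columns. For $j\in J$, we have $\mathbb E|Q_JX'e_j|^2\ge\ell/8\ge k/40$.

A convex 1-Lipschitz function of independent variables bounded by $2\Lambda$ deviates from its median by $t$ with probability at most $4e^{-ct^2/\Lambda^2}$ (Talagrand, 1995). The median of $|Q_JX'e_j|$ is therefore at least $\sqrt{k/40}-O(\Lambda)\ge0.15\sqrt k$. So each of the $\ell$ independent events in (13) has probability at most $e^{-ck/\Lambda^2}$.

Take a union bound over $k$, $\mathcal G_k$ and $J$. A counterexample exists with probability at most
$$o(1)+\sum_{k_0\le k\le n}\exp\Big(C\Lambda L^4n^{3/2}k^{-1/2}+kL-ck^2/\Lambda^2\Big).$$
For $k\ge k_0$, we have $k^{5/2}\ge\Lambda^5n^{3/2}L^5$ and $k/\Lambda^2\ge n^{3/5}$. The negative term dominates, and the bound is $o(1)$. ∎
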